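# On Verifying Scalable Supervisors of Multi-Agent Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Cai and Li design a supervisor on $k$ agents of each group of a multi-agent discrete-event system and reuse it for any number $n$ of agents. The supervisor respects uncontrollable events for every specification exactly when a certain controllability condition holds, and they propose to verify this condition on two agents. We show that this test is unsound and determine what must replace it. For agent templates with $m$ states and each fixed $k$, the number of agents that must be examined is $2^{2^{\Theta(m)}}$ in the worst case, and deciding whether the condition holds for all $n$ is EXPSPACE-complete. The lower bounds use deterministic templates, over growing alphabets, that have one uncontrollable event and pass the two-agent test. For $k=1$ they hold even if each event labels at most two transitions, whereas the test is correct if each event labels at most one. We also characterize the dependence on $k$. For unrestricted templates, the possible sets of those $k$ for which the condition holds for all $n$ are exactly the sets decidable in space polynomial in $k$. It follows that no algorithm decides whether every $k$ works, or whether some $k$ does.

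## I. INTRODUCTION

A plant made of many similar machines or vehicles has a large state space, and the number of its agents may change during operation. A supervisor that can be computed once, from a few agents, is therefore attractive. Liu, Cai and Li [1] obtain one by erasing the identities of the agents. They synthesize a supervisor for a relabeled plant with $k$ agents per group, and let it control a plant with $n\ge k$ agents per group. The method has been extended to partial observation [3] and applied to air traffic management for unmanned aircraft [4].

The method rests on one condition: the small relabeled plant must be controllable with respect to the large one. This condition refers to all $n$ agents, so the method is scalable only if the condition can be checked without them. Proposition 1 of [1] states that a check on two agents suffices, for all $k$ and $n$. (Statement numbers refer to the arXiv version of [1]; we have not compared the journal version.)

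In this paper we show that this proposition is false, and we determine how far it can be repaired. Call $k$ *valid* for an agent template if the condition holds for every $n$. There are three contributions.

First, for each fixed $k$, the worst-case number of agents needed to certify validity is $2^{2^{\Theta(m)}}$, where $m$ is the number of template states, and validity is EXPSPACE-complete. A supervisor can thus work for doubly exponentially many agents and fail when one more is added.

Second, we locate where the difficulty begins. The two-agent test is correct when each event labels at most one transition of the template, as in the three case studies of [1]. With two transitions per event, both lower bounds already hold for $k=1$.

Third, we characterize the sets of valid $k$ over all templates: they are exactly the sets decidable in space polynomial in $k$. Hence no computable number of test agents yields the conclusion claimed in [1], that all $k$ are valid.

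The lower bounds use specially constructed templates, whose alphabets are not bounded. They concern the design procedure of [1], and do not exclude scalable supervisors obtained by other means. We do not study nonblocking of the closed loop.

Jiao et al. [5] showed that, for machines coupled by buffers of fixed size, a relabeled supervisor is independent of the number of machines. The closest recent work is by Masopust [6]. He proves that relabeling observation consistency, a condition for maximal permissiveness under partial observation introduced in [3], is PSPACE-complete for an explicitly given plant. He also refutes a structural criterion for it. We treat a different condition, which arises under full observation, and our input is a template with an unbounded number of instances. To our knowledge, neither the correct number of test agents nor the complexity of this condition was known.

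Several of our tools come from the theory of Petri nets. The connection between shuffles, identical processes and counter systems is classical [7], [8]. Our upper bound adapts Rackoff's argument [11] in the sharpened form of Künnemann et al. [12]. Our lower bound for fixed $k$ starts from the counter systems of Lipton [9] and of Mayr and Meyer [10]. The characterization uses the error-guessing technique of Meyer and Stockmeyer [13], and is related to the undecidability of parametrized universality for one-counter nets [14]. The obstacle in our setting is that the agents never synchronize, there is no separate controller process, and one template generates both languages being compared.

Section II recalls the design procedure and states the problem. Section III treats a fixed $k$, and Section IV the dependence on $k$. Section V gives examples, and Section VI concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

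### A. Preliminaries

We use the notation of [2]. A *generator* $\mathbf G$ is a deterministic finite automaton with a partial transition function. It has a closed behavior $L(\mathbf G)$ and a marked behavior $L_m(\mathbf G)$, and is *nonblocking* if the prefix closure $\overline{L_m(\mathbf G)}$ equals $L(\mathbf G)$. Its event set $\Sigma$ contains a subset $\Sigma_u$ of uncontrollable events. A language $K$ is *controllable* with respect to a prefix-closed language $L$ if $\overline K\Sigma_u\cap L\subseteq\overline K$.

A *relabeling map* $R:\Sigma\to T$ preserves the controllability status of events and is extended to strings letter by letter. Put $T_u=R(\Sigma_u)$. The generator $R(\mathbf G)$ has behaviors $R(L(\mathbf G))$ and $R(L_m(\mathbf G))$. The generator $R^{-1}(\mathbf H)$ arises from $\mathbf H$ by replacing each label with all its preimages.

The plant $\mathbf G$ is the synchronous product of agents $\mathbf G_{ij}$, where $1\le i\le l$ and $1\le j\le n_i$. The agents are nonblocking and have pairwise disjoint event sets. Those of group $i$ share a *template* $\mathbf H_i=R(\mathbf G_{ij})$, and different templates have disjoint event sets. Every nonblocking generator can serve as a template: take renamed copies of it as the agents.

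Let the specification be $E=R^{-1}(F)$, with $F\subseteq T^*$ regular. The procedure of [1] has three steps.

1. Choose $k_i\le n_i$, and form the relabeled plant $\mathbf M=\|_i\,R(\|_{j\le k_i}\mathbf G_{ij})$.
2. Compute a nonblocking generator $\mathbf{RSUP}$ for the supremal sublanguage of $F\cap L_m(\mathbf M)$ that is controllable with respect to $L(\mathbf M)$.
3. Output $\mathbf{SSUP}=R^{-1}(\mathbf{RSUP})$.

Since $\mathbf M$ is nonblocking, the hypothesis of Theorem 1 of [1] reads

$$L(\mathbf M)\,T_u\cap R(L(\mathbf G))\subseteq L(\mathbf M).\tag{1}$$

We call $\mathbf{SSUP}$ *admissible* if $s\in L(\mathbf{SSUP})$, $\sigma\in\Sigma_u$ and $s\sigma\in L(\mathbf G)$ imply $s\sigma\in L(\mathbf{SSUP})$.

### B. Problem Formulation

Fix a template $\mathbf H$ with initial state $z_0$, and let $L=L(\mathbf H)$. A *decomposition* of a string $t$ among $n$ agents assigns each position of $t$ to one agent, so that the subword taken by each agent (its *word*) lies in $L$. Let $L^{[n]}$ be the set of strings that have such a decomposition. This is the relabeled closed behavior of $n$ agents. The languages $L^{[n]}$ are prefix-closed and increase with $n$; we write $L^{[\infty]}$ for their union. Define

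$$C(k,n):\qquad L^{[k]}\,T_u\cap L^{[n]}\subseteq L^{[k]}.$$

The following lemma, proved in the Appendix, shows that (1) cannot be weakened if the procedure is to work for every specification. The implication from (i) to (iii) is the argument of [1].

**Lemma 1.** The following are equivalent:

(i) condition (1) holds;

(ii) $C(k_i,n_i)$ holds for $\mathbf H_i$, for every $i$;

(iii) $\mathbf{SSUP}$ is admissible for every specification.

If they fail, then for $E=R^{-1}(L(\mathbf M))$ an uncontrollable event takes the supervised plant out of the prefix-closed language $E$.

It therefore suffices to study one group. We say that $k\ge1$ is *valid* for $\mathbf H$ if $C(k,n)$ holds for all $n$, and we denote the set of valid $k$ by $V(\mathbf H)$. Thus $k$ is invalid exactly when it has a *witness*: a string $t\tau$ with

$$t\in L^{[k]},\qquad \tau\in T_u,\qquad t\tau\in L^{[\infty]}\setminus L^{[k]}.$$

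The *two-agent test* is $C(1,2)$. Proposition 1 of [1] asserts that it implies the validity of every $k$.

Let $N_k(m)$ be the least $n\ge k$ such that $C(k,n)$ implies the validity of $k$ for all templates with at most $m$ states. We ask two questions.

*(Q1) How large is $N_k(m)$, and how hard is it to decide validity?*

*(Q2) Which sets occur as $V(\mathbf H)$?*

## III. THE NUMBER OF TEST AGENTS

Our answer to (Q1) is the following.

**Theorem 1.**

(i) For all $k,m\ge1$, we have $N_k(m)\le 2^{(2k+2)^m}$. Given $\mathbf H$ and $k$ in binary, validity is decidable in exponential space.

(ii) For every fixed $k\ge1$, we have $N_k(m)\ge 2^{2^{\Omega(m)}}$, and deciding whether $k$ is valid for a given template is EXPSPACE-complete. Both lower bounds hold for templates that have one uncontrollable event, have all states marked, and satisfy $C(1,2)$ and $C(k,k+1)$. For $k=1$, one may also require that each event label at most two transitions.

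The last restriction is the strongest possible of its kind.

**Proposition 1.** Suppose that each event labels at most one transition of $\mathbf H$, and that $\mathbf H$ has at least two reachable states. If no uncontrollable event is defined at $z_0$, then every $k$ is valid. Otherwise $C(k,k+1)$ fails for every $k$.

With only one reachable state, $L^{[n]}=L$ for all $n\ge1$. Hence the two-agent test is correct whenever each event labels at most one transition. That an initial uncontrollable event is an obstacle was observed in Remark 1 of [1].

*Proof.* Suppose that no uncontrollable event is defined at $z_0$. Let $t\in L^{[k]}$ and $t\tau\in L^{[\infty]}$ with $\tau\in T_u$, and let $z\ne z_0$ be the source of $\tau$. The number of agents at $z$ after $t$ equals the number of letters of $t$ entering $z$ minus the number leaving $z$. It is thus the same in all decompositions of $t$, and it is positive because $t\tau\in L^{[\infty]}$. So $t\tau\in L^{[k]}$.

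Now let $\tau\in T_u$ be defined at $z_0$, and let $\sigma$ lead from $z_0$ to another state. Then $\sigma^k\in L^{[k]}$ and $\sigma^k\tau\in L^{[k+1]}$. If only $k$ agents produce $\sigma^k$, none of them remains at $z_0$, so $\sigma^k\tau\notin L^{[k]}$. ∎

Theorem 1 rests on two lemmas. The first is proved in the Appendix.

**Lemma 2.** If $k$ is invalid for an $m$-state template, it has a witness of length at most $2^{(2k+2)^m}$. Validity is decidable in space polynomial in $(2k+2)^m$ and the size of the template.

For the second, a *counter automaton* $\mathbf C$ has a finite state set $Q$, an initial state $q_0$, a final state $q_f$, and a finite set $X$ of counters, initially zero. Each transition increments or decrements one counter by one. An *accepting run* is a path from $q_0$ to $q_f$ along which no counter becomes negative. Let $\mathrm{inc}(\mathbf C)$ be the least number of increments in an accepting run, or $\infty$ if there is none. We use two known facts [9], [10].

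**(F1)** Deciding whether $\mathrm{inc}(\mathbf C)<\infty$ is EXPSPACE-hard.

**(F2)** For every $r\ge 1$ there is a counter automaton $\mathbf C$ with $O(r)$ states and counters such that $2^{2^r}\le\mathrm{inc}(\mathbf C)<\infty$.

For (F2) one can take the rewriting system of [10]. It has $O(r)$ symbols and $O(r)$ rules of bounded length. Its final symbol can be derived from the start word, and every derived word containing that symbol has length at least $2^{2^r}$. Each rule is executed as a sequence of decrements followed by increments.

**Lemma 3.** Let $k\ge1$ and $\mathrm{inc}(\mathbf C)\ge k$. In time polynomial in $k$ and the size of $\mathbf C$, one can construct a template with at most $|Q|+|X|+k+6$ states for which

$$C(k,n)\text{ fails}\iff n\ge\mathrm{inc}(\mathbf C)+2 .$$

This template has all the properties listed in Theorem 1(ii).

*Proof.* The events are the transitions $\delta$ of $\mathbf C$ and five letters $b,c,e,\diamond,u$. Only $u$ is uncontrollable, and all states are marked. The template has the following parts.

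- *Writer:* $z_0\xrightarrow{b}z_b\xrightarrow{c}q_0$, then $q\xrightarrow{\delta}q'$ for each transition $\delta$ of $\mathbf C$ from $q$ to $q'$, and $q_f\xrightarrow{\diamond}z_\diamond$.
- *Alarm:* $z_0\xrightarrow{c}o_0\xrightarrow{e}o_1\xrightarrow{e}\cdots\xrightarrow{e}o_{k-1}\xrightarrow{\diamond}o_\diamond$, with a selfloop $u$ at $o_\diamond$.
- *Tokens:* $z_0\xrightarrow{\delta}x$ if $\delta$ increments $x\in X$, and $x\xrightarrow{\delta}\bot$ if $\delta$ decrements $x$. In addition, $z_0\xrightarrow{e}\bot$.
- *Escape, present only if $k\ge2$:* a state $\top$ with selfloops for all events, entered by $c$ from every state of $Q\cup\{z_\diamond,o_0,\dots,o_{k-1},o_\diamond\}$.

This generator is deterministic. For $k=1$, each event labels at most two transitions.

*The shape of a witness.* Let $tu$ be a witness for $k$. Since $u$ can occur, $t$ contains $c$. We claim that it contains only one. For $k=1$, no word of $L$ contains two. For $k\ge2$, suppose that there is a second $c$, and take a decomposition of $t$ among $k$ agents. Keep it up to just before the second $c$, and give all remaining letters of $tu$ to the agent that took the first $c$. That agent enters $\top$, so $tu\in L^{[k]}$, a contradiction.

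Hence no agent reaches $\top$ in any decomposition of $t$ or $tu$. The agent that takes the last $u$ is an alarm, so $t$ contains $\diamond$ and at least $k-1$ letters $e$.

Now decompose $t$ among $k$ agents. The agent that takes $c$ also takes $\diamond$. It is not an alarm, since an alarm could append $u$. So its word is $bc\pi\diamond$, where $\pi$ is a path from $q_0$ to $q_f$. As there is no alarm, each $e$ is the whole word of an agent, and this uses up the other $k-1$ agents. Thus

$$t\text{ is }bc\pi\diamond\text{ with exactly }k-1\text{ letters }e\text{ inserted.}\tag{2}$$

*The number of agents.* Let $t$ be any string of the form (2), and consider a decomposition of $tu$. One agent has the word $ce^{k-1}\diamond u$. Another takes $b$, and can take nothing else because the only $c$ is gone. All letters of $\pi$ therefore go to token agents. Each increment uses a new agent, and each decrement is matched with its own earlier increment of the same counter. So $\pi$ is an accepting run, and the number of agents with nonempty words is two plus the number of increments in $\pi$. Hence a failure of $C(k,n)$ implies $n\ge\mathrm{inc}(\mathbf C)+2$.

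Conversely, let $\pi$ be an accepting run with the fewest increments, and put $t=bce^{k-1}\pi\diamond\in L^{[k]}$. Matching decrements with earlier increments gives a decomposition of $tu$ among $\mathrm{inc}(\mathbf C)+2>k$ agents. By the preceding paragraph, no decomposition uses fewer. This proves the equivalence.

*The tests.* Since $\mathrm{inc}(\mathbf C)\ge k$, the equivalence gives $C(k,k+1)$. For $k=1$ this is $C(1,2)$. For $k\ge2$, let $t\in L$ and $tu\in L^{[\infty]}$. If $t$ contains two letters $c$, it leads to $\top$. Otherwise it must contain $e$ and $\diamond$, so it leads to $o_\diamond$. In both cases $tu\in L$, and $C(1,2)$ holds. ∎

*Proof of Theorem 1.* A witness of length $\ell$ lies in $L^{[\ell]}$, so (i) follows from Lemma 2.

For (ii), prefix a given counter automaton with $k$ increments of a new counter, and apply Lemma 3. The resulting template has $k$ invalid exactly when the automaton has an accepting run. By (F1), (i), and closure of EXPSPACE under complement, validity is EXPSPACE-complete. The automata of (F2) give templates with $O(r+k)$ states for which $k$ is invalid although $C(k,2^{2^r})$ holds. Since $N_k(m)$ is nondecreasing in $m$, the lower bound follows. ∎

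## IV. THE SET OF VALID DESIGN SIZES

If a value of $k$ is invalid, a designer might try a larger one. One might hope that validity is eventually monotone, or periodic, in $k$. Our answer to (Q2) is that the space bound of Lemma 2 is the only constraint.

**Theorem 2.** A set $S$ of positive integers equals $V(\mathbf H)$ for some template $\mathbf H$ if and only if membership of $k$ in $S$ is decidable in space polynomial in $k$.

Such a template can be computed from a decision procedure for $S$ and its space bound. It can be chosen with one uncontrollable event and all states marked, and so that $C(k,k+1)$ fails for every $k\notin S$.

**Corollary 1.**

(i) It is undecidable whether every $k$ is valid for a given template, even among templates that pass the two-agent test. It is also undecidable whether some $k$ is valid.

(ii) No computable function of the template bounds the least invalid $k$, when one exists. The same holds for the least valid $k$.

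(iii) There is a single template for which validity of $k$, given in binary, is EXPSPACE-complete.

The proof passes through an auxiliary model. A *token automaton* $\mathbf A$ over an alphabet $\Gamma$ is a nondeterministic finite automaton together with a finite set $P$ of token states and an initial token state $p_0$. Each transition carries a label $(\gamma,o)$, where $\gamma\in\Gamma$ and $o\in(P\times P)\cup\{\varepsilon\}$. A run *with $j$ tokens* starts with $j$ tokens at $p_0$. A transition labeled $(\gamma,o)$ reads $\gamma$. If $o=(p,p')$, it also requires a token at $p$ and moves that token to $p'$. Let $K_j(\mathbf A)$ be the set of words on which some run with $j$ tokens ends in a final control state.

The next lemma is the main step. It makes independent agents compare two token automata with the same number of tokens.

**Lemma 4.** From token automata $\mathbf A,\mathbf A'$ over $\Gamma$ one can compute a template, with one uncontrollable event and all states marked, such that for every $k\ge1$

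$$k\text{ is valid}\iff K_{k-1}(\mathbf A)\subseteq K_{k-1}(\mathbf A').$$

Whenever $k$ is invalid, $C(k,k+1)$ fails.

*Proof.* We may assume that the two automata have the same $P$ and $p_0$. Put $O=P\times P$. The event set $T$ consists of

- the *private* letters $c,v,\diamond$ and those of $\Gamma$;
- the *shared* letters $a,b$ and those of $O$;
- a letter $e$, and the only uncontrollable letter $u$.

Let the *menu* $\mu$ be a word listing each letter of $O$ once. Let $\mu_o$ be $\mu$ with $o$ deleted, and put $\mu_\varepsilon=\mu$.

*The template.* For $j\ge0$ and $y=\gamma_1\cdots\gamma_\ell\in\Gamma^*$, put

$$w(j,y)=c\,b\,(va)^j\,\gamma_1\mu\cdots\gamma_\ell\mu\,\diamond .$$

We define five regular languages.

- $W$ is the set of all words $w(j,y)$.
- $W^+$ consists of the words obtained from a word of $W$ by inserting one or more shared letters anywhere after $c$.
- $U$ consists of the words
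$$c\,(ve)^j\,\gamma_1\mu_{o_1}\cdots\gamma_\ell\mu_{o_\ell}\,\diamond,$$
with any number of further letters $e$ inserted after $c$. Here $j\ge0$, and $(\gamma_1,o_1)\cdots(\gamma_\ell,o_\ell)$ must label a path from the initial to a final control state of $\mathbf A$. Availability of tokens is not required.
- $U'$ is defined in the same way from $\mathbf A'$, with $cb$ in place of $c$ in the displayed word.
- $\mathrm{Tok}$ consists of the words $a\,(p_0,p_1)(p_1,p_2)\cdots(p_{i-1},p_i)$, where $i\ge0$.

Set

$$L_0=\overline{W\cup(W^+\cup U\cup U')u^*\cup\mathrm{Tok}\cup\{b,e\}},\qquad L=L_0\cup(L_0\setminus\{\varepsilon\})\,c\,T^*.$$

The language $L$ is regular and prefix-closed. Let $\mathbf H$ generate $L$, with all states marked. From the definitions:

- a word of $L_0$ that contains a private letter or $u$ begins with $c$;
- a word of $L_0$ that does not begin with $c$ lies in $\mathrm{Tok}\cup\{\varepsilon,b,e\}$;
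- a word of $L_0$ that contains $\diamond$ or $u$ lies in $W\cup(W^+\cup U\cup U')u^*$.

Call $t$ *formatted, of type $(j,y)$*, if it arises from $w(j,y)$ by inserting letters $e$ after $c$. Call it *funded* if, in addition, each $v$ is followed by an $e$ before the next private letter. A funded string contains at least $j$ letters $e$.

*Claim 1. If $tu$ is a witness for $k$, then $t$ is formatted and contains at most $k-1$ letters $e$.*

Fix a decomposition of $t$ among $k$ agents. Suppose that $t=t'ct''$ with $t'\ne\varepsilon$. Restrict the decomposition to $t'$. Some agent has a nonempty word, and it can continue with $ct''u$. This gives $tu\in L^{[k]}$, a contradiction. So $c$ can occur only in the first position of $t$, and all words in all decompositions of $t$ or $tu$ lie in $L_0$.

Since $tu\in L^{[\infty]}$, the string $t$ begins with $c$ and contains $\diamond$. Call the agent that takes $c$ the *leader*. It takes all private letters. If its word were in $(W^+\cup U\cup U')u^*$, it could append $u$. So its word is some $w(j,y)$.

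Suppose that another agent has a word in $\mathrm{Tok}\cup\{b\}$. Transfer the letters of that word to the leader. The leader's word then lies in $W^+$, and again it can append $u$. Hence each of the other $k-1$ agents has the word $e$ or $\varepsilon$. This proves Claim 1.

*Claim 2. Let $t$ be formatted, of type $(j,y)$. If $t$ is not funded, then $tu\notin L^{[\infty]}$. If $t$ is funded, the least $n$ with $tu\in L^{[n]}$ is*

$$\begin{cases}j+1&\text{if }y\in K_j(\mathbf A'),\\ j+2&\text{if }y\in K_j(\mathbf A)\setminus K_j(\mathbf A'),\\ \infty&\text{otherwise.}\end{cases}$$

Consider a decomposition of $tu$. As the only $c$ comes first, all words lie in $L_0$. The leader takes all private letters and $u$, so its word is $w'u$ with $w'\in W^+\cup U\cup U'$.

The case $w'\in W^+$ is impossible. Such a word has no $e$, so it is a subword of $w(j,y)$. But the private letters determine $j$ and $y$, so it would also be longer than $w(j,y)$.

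Thus $w'\in U\cup U'$, and in particular $t$ is funded. The leader takes no $a$, so exactly $j$ other agents have words in $\mathrm{Tok}$. All of them start before the first menu. Since the leader takes every private letter, its factor $\mu_{o_i}$ comes from the $i$-th menu of $t$. If $o_i\neq\varepsilon$, the remaining letter $o_i=(p,p')$ of that menu is taken by one of the $j$ token agents, which must be at $p$ and moves to $p'$. These agents take no other letters.

We have obtained an accepting run on $y$ with $j$ tokens. It is a run of $\mathbf A'$ if $w'\in U'$, and at least $j+1$ agents are used. It is a run of $\mathbf A$ if $w'\in U$. In that case $b$ needs an agent of its own, so at least $j+2$ are used.

Conversely, let $t$ be funded, and take an accepting run on $y$ with $j$ tokens. Give one $a$ to each of $j$ agents, and give each $o_i\ne\varepsilon$ to the agent representing the token moved at step $i$. For a run of $\mathbf A$, give $b$ to one more agent. The remaining letters of $tu$, including all letters $e$, form a word of $Uu$ for a run of $\mathbf A$, and of $U'u$ for a run of $\mathbf A'$. This proves Claim 2.

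*Conclusion.* Let $tu$ be a witness for $k$. By the two claims, $t$ is funded, of some type $(j,y)$ with $j\le k-1$. The least number of agents producing $tu$ is finite and exceeds $k\ge j+1$. So it equals $j+2$. It follows that $j=k-1$ and $y\in K_{k-1}(\mathbf A)\setminus K_{k-1}(\mathbf A')$.

Conversely, given such a word $y$, put $j=k-1$, and obtain $t$ from $w(j,y)$ by inserting one $e$ after each $a$. Then $t\in L^{[k]}$, and Claim 2 gives $tu\in L^{[k+1]}\setminus L^{[k]}$. ∎

**Lemma 5.** From a procedure deciding $S$ in space polynomial in $k$, and its space bound, one can compute token automata $\mathbf A,\mathbf A'$ such that for every $k\ge1$

$$K_{k-1}(\mathbf A)\subseteq K_{k-1}(\mathbf A')\iff k\in S.$$

*Proof.* *The computation.* Choose $r\ge2$ and a deterministic one-tape Turing machine $\mathcal M$ with the following property. For $k\ge2$ and $B=k^r$, when started on the tape $\triangleright\,\square^{B-3}\triangleleft$, it never leaves these cells, and it reaches its accepting state exactly when $k\notin S$. The machine counts the cells, extracts $k$, and runs the decision procedure. A sufficiently large $r$ and tape alphabet provide the space.

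Write each configuration as a word of length $B-1$, with the state attached to the scanned symbol, and let halting configurations repeat. List the configurations as an infinite word

$$\omega=\#I_0\#I_1\#\cdots=\omega_1\omega_2\cdots$$

over an alphabet $\Lambda$ that is independent of $k$. With $s_0$ the initial state, $\omega$ is determined by

$$\omega_1\cdots\omega_{B+1}=\#\,(s_0,\triangleright)\,\square^{B-3}\triangleleft\,\#,\tag{3}$$

$$\omega_{i+B}=f(\omega_{i-1},\omega_i,\omega_{i+1})\qquad(i\ge2),\tag{4}$$

where the function $f$ depends only on $\mathcal M$. Call a symbol *accepting* if it carries the accepting state.

Let $\Gamma=\Lambda\cup\{x,g\}$, with $x$ and $g$ new. A *word of rounds* has the form $x^{j_1}\lambda_1\cdots x^{j_\ell}\lambda_\ell$, where $\ell\ge1$, all $j_i\ge1$, and all $\lambda_i\in\Lambda$. Its $i$-th round is $x^{j_i}\lambda_i$, and we call $j_i$ the length of that round. With $j=k-1$, the word is *exact* if every $j_i$ equals $j$.

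A token state consists of a parity bit and $r$ further bits, all initially zero. On each $x$, both automata *flip* one token: from parity $0$ to $1$ in odd rounds, and from $1$ to $0$ in even rounds. As long as all rounds have length $j$, every token is flipped exactly once per round.

*The automaton $\mathbf A$.* It performs these flips, and checks that its input is a word of rounds ending in an accepting symbol. If $1\notin S$, it also accepts the word $g$, without moving a token.

For $j\ge1$, it accepts every exact word ending in an accepting symbol. In an inexact word of rounds that it accepts, the first round of length different from $j$ is shorter than $j$, because no more than $j$ tokens can be flipped in one round.

*A timer.* Let $j\ge1$. On exact words, a token automaton can count $B$ rounds, beginning with a round of its choice. In each timed round it guesses $h\in\{1,\dots,r+1\}$. It requires bits $1,\dots,h-1$ of every flipped token to equal $1$, and resets them to $0$. If $h\le r$, it also changes bit $h$ from $0$ to $1$ in exactly one of the flips.

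Let $d_i\in\{0,\dots,j\}$ be the number of tokens whose bit $i$ equals $1$. The round can be completed with guess $h$ exactly when $d_1=\dots=d_{h-1}=j$ and either $h=r+1$ or $d_h<j$. So exactly one guess succeeds, and the round adds one to the base-$k$ numeral $d_r\cdots d_1$. The guess $h=r+1$ first succeeds in timed round number $k^r=B$.

*The automaton $\mathbf A'$.* It accepts $g$ by moving one token from $p_0$ to $p_0$. On a word of rounds it performs the flips and chooses one of three tests. Once the test succeeds, it accepts every continuation without moving further tokens.

(a) On the last letter of some round, flip one more token in the direction used in that round.

(b) Start the timer in round $1$, and find a symbol among $\lambda_1,\dots,\lambda_{B+1}$ that disagrees with (3).

(c) For some $i\ge2$, start the timer in round $i+1$, keep $\lambda_{i-1},\lambda_i,\lambda_{i+1}$ in the finite control, and find that $\lambda_{i+B}\ne f(\lambda_{i-1},\lambda_i,\lambda_{i+1})$.

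*Correctness.* Let $j\ge1$. Test (a) succeeds on every inexact word of rounds in $K_j(\mathbf A)$, at its first short round. It never succeeds on an exact word. On an exact word, (b) or (c) can succeed exactly when $\lambda_1\cdots\lambda_\ell$ is not a prefix of $\omega$. Also $g\in K_j(\mathbf A')$.

Hence $K_j(\mathbf A)\setminus K_j(\mathbf A')$ consists of the exact words for which $\lambda_1\cdots\lambda_\ell$ is a prefix of $\omega$ ending in an accepting symbol. Such a word exists exactly when $k\notin S$.

For $j=0$, the automaton $\mathbf A$ accepts no word of rounds, and $\mathbf A'$ does not accept $g$. So the inclusion holds exactly when $1\in S$. ∎

*Proof of Theorem 2.* For a fixed template, $m$ is constant, so Lemma 2 decides $V(\mathbf H)$ in space polynomial in $k$. The converse and the additional assertions follow from Lemmas 5 and 4. ∎

*Proof of Corollary 1.* For a Turing machine $\mathcal N$ on empty input, consider

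$$S_1=\{1\}\cup\{k:\mathcal N\text{ does not halt within }k\text{ steps}\},\qquad S_2=\{k:\mathcal N\text{ halts within }k\text{ steps}\}.$$

Both sets are decidable in space linear in $k$, by procedures computable from $\mathcal N$. The template for $S_1$ passes the two-agent test, and every $k$ is valid for it exactly when $\mathcal N$ never halts. Some $k$ is valid for the template for $S_2$ exactly when $\mathcal N$ halts. This proves (i).

Validity of a given $k$ is decidable, so either bound in (ii) would contradict (i).

For (iii), padding gives an EXPSPACE-complete binary language that is decidable in space $2^{O(|w|)}$ on input $w$. Apply Theorem 2 to the set of integers with binary representation $1w$, where $w$ ranges over that language. ∎

## V. ILLUSTRATING EXAMPLES

The framework of [1] asks for at least two groups. Any template in this paper may be accompanied by a group of the two-state machines of Section V.B. By Lemma 1 and Proposition 1, this does not affect condition (1).

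### A. A Seven-State Counterexample

Let $L=\overline{\{abab,\ bbu\}}$, with only $u$ uncontrollable. This language has a generator with seven states.

Suppose that $t\in L$ and $tu\in L^{[\infty]}\setminus L$. Then $t$ contains two letters $b$. The choice $t=bb$ gives $tu\in L$, and $t=bbu$ would require four letters $b$. So $t=abab$. In any decomposition of $ababu$, one agent takes $bbu$, and the two letters $a$ need two more agents. Therefore $C(1,2)$ holds, while $C(1,3)$ and $C(2,3)$ fail. This contradicts Lemmas 3 and 4 and Proposition 1 of [1].

After $abab$, the supervisor designed for $k=1$ believes that one agent has finished its job. In a plant with three agents, two may instead have executed $a$ and the third $bb$, so $u$ can occur. The proofs in [1] fix one way of distributing $t$ among the agents and consider only its extensions. The string $t\tau$ may, however, come from a different distribution.

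### B. Machines and Test Units

In the small factory, transfer line and mutual exclusion examples of [1], an idle agent starts by a controllable event and returns to idle by an uncontrollable one. Each event labels one transition. By Proposition 1, every $k$ is valid, so the verification of (1) in those examples reaches the right conclusion.

### C. Prime Design Sizes

Apply Theorem 2 to the set consisting of $1$ and the primes. The resulting template passes the two-agent test. If $k$ is prime, the supervisor designed on $k$ agents is admissible for every specification and every number of agents. If $k$ is composite, there is a specification for which it already fails on $k+1$ agents.

## VI. CONCLUSIONS

The controllability condition behind scalable supervisory synthesis cannot in general be verified on two agents. For a fixed design size $k$, the worst-case number of test agents is doubly exponential in the number of template states, and verification is EXPSPACE-complete. The possible sets of valid design sizes are exactly those decidable in space polynomial in $k$. The two-agent test remains correct when each event labels at most one transition.

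Our hard templates use growing alphabets and do not return to their initial state. It remains open whether the same bounds hold over a fixed alphabet, or for agents that can always return to idle.

## APPENDIX

*Proof of Lemma 1.* Let $L_i=L(\mathbf H_i)$. The event sets of the templates are disjoint. Hence a string lies in $L(\mathbf M)$ exactly when its projection to each group $i$ lies in $L_i^{[k_i]}$. The same holds for $R(L(\mathbf G))$ with $L_i^{[n_i]}$. Appending an event changes only one projection, so (ii) implies (i). A string violating $C(k_i,n_i)$ has empty projections to the other groups, so it violates (1). Thus (i) and (ii) are equivalent.

Assume (1), and let $s\in L(\mathbf{SSUP})$, $\sigma\in\Sigma_u$ and $s\sigma\in L(\mathbf G)$. Then $R(s)\in L(\mathbf{RSUP})\subseteq L(\mathbf M)$, so $R(s\sigma)\in L(\mathbf M)$ by (1). Controllability of $\mathbf{RSUP}$ gives $R(s\sigma)\in L(\mathbf{RSUP})$, that is, $s\sigma\in L(\mathbf{SSUP})$. This proves (iii).

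Finally, suppose that (1) fails. There are $s\sigma\in L(\mathbf G)$ with $\sigma\in\Sigma_u$, $R(s)\in L(\mathbf M)$ and $R(s\sigma)\notin L(\mathbf M)$. For $F=L(\mathbf M)$, the procedure returns $L(\mathbf{RSUP})=L(\mathbf M)$, so $L(\mathbf{SSUP})=E$. The supervisor allows $s$, and $s\sigma\notin E$. So (iii) fails, and the last assertion holds. ∎

*Proof of Lemma 2.* For a string $t$, let $\Pi(t)$ be the set of multisets of $k$ template states reached by the decompositions of $t$ among $k$ agents. The set $\Pi(t\tau)$ is determined by $\Pi(t)$ and $\tau$, and $t\in L^{[k]}$ exactly when $\Pi(t)\ne\emptyset$. There are at most $(k+1)^m$ multisets, hence at most $D=2^{(k+1)^m}$ values of $\Pi$.

Consider a system with control state $\Pi$, initially $\Pi(\varepsilon)$, and one counter, initially zero, for each template state other than $z_0$. A step chooses a transition $z\xrightarrow{\tau}z'$ of the template and does the following:

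- if $z\ne z_0$, it requires counter $z$ to be positive and decrements it;
- if $z'\ne z_0$, it increments counter $z'$;
- it updates $\Pi$ by $\tau$.

The control state $\emptyset$ is the *target*. It may be entered only if $\tau\in T_u$, and no step leaves it. The runs that reach the target spell exactly the witnesses for $k$.

We bound their length by the method of [11], [12]. Put $\theta=2\,m!\,D$ and $\ell_i=\theta^{2^i}$, so that $\ell_i=\theta\,\ell_0\cdots\ell_{i-1}$. We claim the following. If only $i$ of the counters are kept, and the target is reachable from a configuration of the resulting system, then it is reachable in at most $\ell_i$ steps.

For $i=0$, fewer than $D$ steps suffice. For $i\ge1$, take a shortest run to the target; it repeats no configuration. Call a configuration *thin* if its sorted counter values $v_1\le\dots\le v_i$ satisfy $v_h<\ell_{h-1}$ for all $h$. There are at most $i!\,D\,\ell_0\cdots\ell_{i-1}$ thin configurations. If the run visits only these, we are done.

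Otherwise, at the first configuration that is not thin, choose $h$ with $v_h\ge\ell_{h-1}$, and keep only the $h-1$ smallest counters. By induction, the target is then reachable in at most $\ell_{h-1}$ steps. The discarded counters start at $\ell_{h-1}$ or more and lose at most one per step, so the same steps are possible with all $i$ counters. The shortest run therefore has length at most

$$i!\,D\,\ell_0\cdots\ell_{i-1}+\ell_{i-1}\le\ell_i .$$

This proves the claim.

Take $i=m-1$. Since $1+\log_2 m!\le2^m\le(k+1)^m$,

$$\log_2\ell_{m-1}=2^{m-1}\bigl(1+\log_2m!+(k+1)^m\bigr)\le(2k+2)^m .$$

A nondeterministic algorithm can guess a run of this length while storing only $\Pi$, the counters, and the number of steps. Savitch's theorem [15] gives the stated deterministic space bound. ∎
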